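\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Risk}{\mathcal R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hS}{\widehat\Sigma}

\begin{document}

\title{Beyond One-Shot Ridge Averaging: The Price of a Single\\
Communication Round via Negative-Shifted Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed linear regression, one round of short messages matches the
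pooled data when every machine has enough samples to run least squares. We
determine what is possible when it does not. Suppose that $M$ machines each
hold $n$ Gaussian samples in dimension $p=\gamma n$, with $\gamma>1$ and an
unknown covariance of condition number at most $\kappa$, and that each sends
one message of $B$ bits. For $B$ between $p$ and $p^2$, up to logarithmic
factors, the minimax risk is $M^{-1}\min\{M,p^2/B\}^{1-h}$, where
$h=h(\gamma,\kappa)\in(0,1)$ is an explicit ratio of elliptic integrals. When
total communication is logarithmically below $p^2$, the order is exactly
$M^{-h}$. Reaching the pooled rate $1/M$ in one round therefore costs nearly as
much as sending the data. The optimal protocol averages negative-shifted
polynomial filters, which cancel the implicit penalty that negative ridge
cannot remove before meeting its pole. The lower bound covers arbitrary
encoders. It shows by a transport argument that a short message reveals little
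beyond a few local ridge solutions.
\end{abstract}

\section{Introduction}

Averaging local fits is the simplest way to learn from distributed data. If $M$
machines each hold $n$ samples from a linear model in dimension $p\le n/2$,
local least squares is unbiased. The average then has risk of order $p/(nM)$,
as for the pooled data, and each machine sends a single vector
\citep{ZDW13,ZDJW13,DS21}.

This argument fails when $p>n$, because each local design has a null space. If
the covariance $\Sigma$ were known, the server could apply $\Sigma^{-1}$ to the
average of the vectors $X^\top y/n$. If interaction were allowed, distributed
gradient descent would reach pooled accuracy in $O(\log M)$ rounds. With an
unknown covariance and one round, the evident route to pooled accuracy is to
send the whole Gram matrix. Is that necessary, and what can be achieved with
less? A quadratic one-round lower bound is known for adversarial local
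objectives \citep{AS15}. To our knowledge both questions have remained open for
independent samples from one well-conditioned distribution.

Local ridge regression shows where the difficulty lies. Let $\gamma=p/n>1$ and
let $\Sigma$ be a finite-rank perturbation of the identity. By the standard
deterministic equivalent \citep{HMRT22,LPJBT24}, which we use only as
motivation, ridge with penalty $-\nu$ multiplies the signal in a population
direction of variance $\lambda$ by
\[
\frac{\lambda}{\lambda+k},
\qquad\text{where}\qquad
\nu=k\Bigl(\frac{\gamma}{1+k}-1\Bigr).
\]
Ridgeless regression has $k=\gamma-1$. A negative penalty lowers $k$, but $\nu$
reaches the Marchenko--Pastur edge $(\sqrt\gamma-1)^2$ while $k$ still equals
$\sqrt\gamma-1$. The remaining shrinkage is common to all machines and depends
on $\lambda$, so neither averaging nor rescaling removes it.

\citet{Zhao26} observed that this barrier belongs to the ridge endpoint. An
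iteration that is shifted by the implicit floor and stopped after finite time
has no pole, and pays for crossing the edge through variance. He used this to
improve prediction from one sample, where the variance must stay small. Our
starting point is that averaging divides variance by $M$. Each machine can
therefore continue far beyond the point at which its own estimate becomes
useless. Algorithm~1 does so with an exact, all-orders version of the negative
shift.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: One-round regression with negative-shifted filters}

\smallskip
\textbf{Input:} a polynomial $\varphi$ with $\varphi(0)=1$
(Proposition~\ref{prop:poly}) and an integer $0\le q\le n$. Put
$\psi(\lambda)=\{1-\varphi(\lambda)\}/\lambda$.
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt,topsep=3pt]
\item Each machine sends the vector $\widehat\beta_\psi$ of \eqref{eq:local}.
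If $q\ge1$, it also sends $\widehat\beta_\varphi$ and the first $q$ rows of its
design. All numbers are rounded to $O(\log(pM))$ bits.
\item The server forms the averages $\bar\beta_\psi$ and $\bar\beta_\varphi$.
If $q=0$, it sets $\widetilde\beta=\bar\beta_\psi$. Otherwise it sets
$\widetilde\beta=\bar\beta_\psi+\widetilde\Sigma^{-1}\bar\beta_\varphi$, where
$\widetilde\Sigma$ is the second-moment matrix of the $Mq$ rows with its
eigenvalues clipped to $[1/\kappa,1]$.
\item The server returns the projection of $\widetilde\beta$ onto the unit ball.
\end{enumerate}
\end{minipage}}
\end{center}

We prove that no one-round protocol does substantially better. Up to
logarithms, restricting each machine to one message of $B$ bits multiplies the
pooled risk by
\[
\min\{M,\;p^2/B\}^{\,1-h}.
\]
The exponent $h$ is given in \eqref{eq:h}. It is about $0.66$ for $\gamma=4$
and condition number $\kappa=2$.

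\medskip\noindent\textbf{Positioning.}
The result connects three literatures. The first studies one-shot averaging.
\citet{RN16} and \citet{DS21} analyze proportional dimensions with $p<n$, and
\citet{DS20} optimize weighted averages of ridge fits, allowing $p>n$.
\citet{DBPM20} and \citet{RZP25} debias local or sketched Newton steps by
lowering the ridge parameter, which requires the local size to exceed the
effective dimension. We work below that size and optimize over all protocols.

The second gives communication lower bounds. In the Gaussian location and
regression models of \citet{ZDJW13}, \citet{BGMNW16} and \citet{BHO20}, roughly
$p$ bits per machine already suffice for the pooled rate. The quadratic bound
of \citet{AS15} uses specially constructed local quadratics, and that of
\citet{DKS19} concerns linear systems with about $p$ equations in total. Here
the samples are i.i.d.\ and the pooled problem is well conditioned. We follow
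\citet{BHO20} in combining the Fisher information of messages with the van
Trees inequality. The use of transport inequalities for data processing appears
in \citet{Rag16}.

The third concerns implicit regularization and unknown covariance. Negative
ridge as a remedy for implicit shrinkage is studied by \citet{KLS20} and
\citet{TB23}, and the finite-time way around its pole is due to \citet{Zhao26}.
For scalar functionals of a single sample, \citet{VG18} prove impossibility
results, and \citet{Lu26} studies linear functionals with $p/n>1$.
\citet{KV18} combine polynomial approximation with unbiased chain statistics,
and we borrow this device. Their error bound carries a factor $k^{O(k)}$ at
degree $k$. Our exponent requires the exact exponential growth rate.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item \textbf{An exact negative shift and its variance.} Every population
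polynomial filter of moderate degree has an unbiased local version. Its variance
is bounded by the mean square of the polynomial on the circle
$|\lambda-1|=\sqrt\gamma$, with no loss in the degree.
\item \textbf{The one-round minimax rate.} We determine the risk up to
constants for small total budgets and up to logarithms for general budgets. In
particular, the pooled rate requires $\Omega(p^2/\log(pM))$ bits per machine.
\item \textbf{A bound for arbitrary messages.} Under a conjugate prior, the
local posterior mean consists of ridge solutions, and the posterior covariance
depends only weakly on the data. This reduces every encoder to a question about
rational functions.
\end{enumerate}

\noindent\textbf{Roadmap.}
Section~\ref{sec:filters} constructs the filters and the exponent.
Section~\ref{sec:main} states the minimax theorems and the information bound
behind them. Section~\ref{sec:discussion} discusses their scope, and the
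appendices contain all proofs.

\section{Local filters, risk, and finite-time geometry}\label{sec:filters}

Fix $\gamma>1$ and $\kappa>1$, and let $p=\gamma n$. Machine $i\le M$ holds
$D_i=(X_i,y_i)$. The rows of $X_i\in\R^{n\times p}$ are i.i.d.\ $N(0,\Sigma)$,
and $y_i=X_i\beta+\varepsilon_i$ with independent $\varepsilon_i\sim N(0,I_n)$.
The machines are independent, and the parameter lies in
\[
\Theta=\{(\Sigma,\beta):\ \kappa^{-1}I\preceq\Sigma\preceq I,\ \|\beta\|_2\le1\}.
\]
In a \emph{one-round protocol}, machine $i$ sends $\Pi_i\in\{0,1\}^B$, an
arbitrary measurable function of $D_i$ and a shared random seed. The server
computes $\widehat\beta$ from the messages and the seed. The minimax risk is
\[
\Risk(M,B)=\inf_{\text{protocols}}\ \sup_{(\Sigma,\beta)\in\Theta}
\E\|\widehat\beta-\beta\|_2^2 .
\]
Excess prediction risk differs from this by a factor of at most $\kappa$. The
constants $c,C$ and those in $\lesssim,\asymp$ depend only on
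$(\gamma,\kappa)$. For one machine we drop the index and write
$\hS=X^\top X/n$.

\subsection{Negative-shifted filters: exact cancellation without a pole}

Consider formal monomials $s^k\prod_j\tau_{l_j}$ with $k\ge0$ and $l_j\ge1$, of
degree $k+\sum_jl_j$. We evaluate them at $\hS$ by substituting $s=\hS$ and
$\tau_l=\tr\hS^l$. Define a degree-preserving linear operator by
\[
\mathcal S\Bigl(s^k\prod_j\tau_{l_j}\Bigr)
=\Bigl(ks^k+\sum_{l=1}^k\tau_ls^{k-l}\Bigr)\prod_j\tau_{l_j}
+\sum_j2l_j\,s^{k+l_j}\prod_{i\ne j}\tau_{l_i}.
\]
Set $F_0=1$ and $F_{j+1}=(1+\mathcal S/n)^{-1}(sF_j)$. For a real polynomial
$\psi(\lambda)=\sum_j\psi_j\lambda^j$, the \emph{negative-shifted estimator} is
\begin{equation}\label{eq:local}
\widehat\beta_\psi=\sum_j\psi_jF_j(\hS)\,X^\top y/n .
\end{equation}
The first nontrivial term is
\[
F_1(\hS)=\frac{n^2}{(n-1)(n+2)}\Bigl(\hS-\frac{\tr\hS}{n}I\Bigr).
\]
Up to a factor $1+O(1/n)$, it shifts the spectrum down by the empirical trace
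floor, as in the floor-critical iteration of \citet{Zhao26}. Later terms also
correct for higher spectral moments. There are $e^{O(\sqrt J)}$ monomials of
degree at most $J$, so for $\deg\psi=O(\log p)$ the estimator takes
polynomially many arithmetic operations.

The next identity is an instance of the classical theory of invariant Wishart
moments \citep{LM04}. We include a short proof.

\begin{proposition}[Exact cancellation]\label{prop:mean}
If $\deg\psi<n/2$, then \eqref{eq:local} is well defined and
$\E\widehat\beta_\psi=\Sigma\psi(\Sigma)\beta$. This holds for every
$\Sigma\succ0$, every $\beta$, and every noise variance.
\end{proposition}

\begin{proposition}[Variance of the shifted filter]\label{prop:var}
If $(\Sigma,\beta)\in\Theta$ and $(1+\deg\psi)^3\le n$, then
\[
\E\|\widehat\beta_\psi-\E\widehat\beta_\psi\|_2^2\lesssim\|\psi\|_\gamma^2,
\qquad
\|\psi\|_\gamma^2:=\frac1{2\pi}\int_0^{2\pi}
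|\psi(1+\sqrt\gamma e^{it})|^2\,dt .
\]
\end{proposition}

\noindent\textbf{Endpoint poles versus polynomial filters.}
The circle in Proposition~\ref{prop:var} meets the negative axis at
$1-\sqrt\gamma$. The population ridge filter $1/(\lambda+k)$, $k\ge0$, is
analytic on the closed disc exactly when $k>\sqrt\gamma-1$, which is the barrier
from the introduction. The unbiased choice $1/\lambda$ has its pole inside the
disc. A polynomial can approximate $1/\lambda$ on $[1/\kappa,1]$ to any
accuracy, at the cost of being large on the circle.

\subsection{Slit-disc geometry and the exponent}

The substitution $w=(1-\lambda)/\sqrt\gamma$ sends the circle to the unit
circle, the population spectrum to a slit $[0,\rho]$, and $\lambda=0$ to $w_0$,
where
\[
\rho=\frac{1-1/\kappa}{\sqrt\gamma}<w_0=\frac1{\sqrt\gamma}<1 .
\]
With $\omega(t)=|t(t-\rho)(1-\rho t)|^{-1/2}$, define
\begin{equation}\label{eq:h}
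h=\frac{\int_\rho^{w_0}\omega(t)\,dt}{\int_\rho^{1}\omega(t)\,dt}\in(0,1),
\qquad
L=\pi\,\frac{\int_\rho^{1}\omega(t)\,dt}{\int_0^{\rho}\omega(t)\,dt}.
\end{equation}
Thus $h$ is the harmonic measure of the circle, seen from $w_0$ in the slit
disc. Exponents of this kind are classical in analytic continuation
\citep{Tre20}. The same $h$ governs two constructions, one for each side of the
minimax theorem.

\begin{proposition}[A residual polynomial]\label{prop:poly}
For every integer $r\ge1$ there is a real polynomial $\varphi$ of degree at
most $Cr$, with $\varphi(0)=1$, such that, for $\psi=(1-\varphi)/\lambda$,
\[
\sup_{[1/\kappa,1]}|\varphi|\lesssim e^{-hrL},
\qquad
\|\varphi\|_\gamma+\|\psi\|_\gamma\lesssim e^{(1-h)rL}.
\]
\end{proposition}

Write $\mu_\pm=(\sqrt\gamma\pm1)^2$ for the Marchenko--Pastur edges, and put
\[
I_r=[\mu_--r^{-2},\,\mu_++r^{-2}],
\qquad
m_0=\frac{\gamma}{\kappa-1}-\frac1\kappa>0 .
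\]

\begin{proposition}[A ridge combination that is small on the bulk]\label{prop:rat}
There is $r_0=r_0(\gamma,\kappa)\ge1$ such that, for every $r\ge r_0$, there are
$m_1,\dots,m_r>m_0$ and real $c_1,\dots,c_r$ with
\[
\epsilon_j:=1-m_0/m_j\gtrsim r^{-2},
\qquad
|c_j|\asymp\sqrt{m_j\epsilon_j}/r,
\]
for which $Q(\mu)=\sum_{j=1}^rc_j/(\mu+m_j)$ satisfies
\[
Q(0)\gtrsim e^{-hrL},
\qquad
\sup_{I_r}|Q|\lesssim e^{-rL}.
\]
\end{proposition}

\section{One-round Gaussian regression: message budgets and minimax rates}
\label{sec:main}

Both cases use the following range of budgets. Up to logarithms, its ends
correspond to sending one vector and sending the Gram matrix.

\begin{assumption}[Shared budget range]\label{ass}
The sample size $n$ exceeds a constant $n_0(\gamma,\kappa)$, and
\[
p\ell^2\le B\le p^2/\ell,
\qquad\text{where }\ell:=\log(pM).
\]
\end{assumption}

For $1\le N\le p$ put $r(N)=r_0+\lceil(\log N)/(2L)\rceil$. Then
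$e^{2r(N)L}\asymp N$ and $r(N)\lesssim\log p$.

\subsection{Case I: Small total budgets}

\begin{theorem}[Averaging is minimax optimal]\label{thm:one}
Under Assumption~\ref{ass}, if $MB\le p^2/\ell$, then
\[
\Risk(M,B)\asymp M^{-h}.
\]
Algorithm~1 attains this order with $q=0$ and $r=r(M)$, using $O(p\ell)$ bits
per machine.
\end{theorem}

In this regime longer messages do not improve the order of the risk. For
example, let $M=p^{1/4}$. Arbitrary messages of $p^{3/2}$ bits are then no
better than one rounded vector per machine, and the risk exceeds the pooled
risk by a factor of order $p^{(1-h)/4}$.

\subsection{Case II: General budgets}

Once the total budget passes $p^2$, the server can form a coarse estimate of
$\Sigma$ and use it to correct the remaining bias. The machines should then
stop earlier.

\begin{theorem}[Communication--risk tradeoff]\label{thm:two}
Under Assumption~\ref{ass},
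\[
\frac1M\min\Bigl\{M,\frac{p^2}{B\ell}\Bigr\}^{1-h}
\ \lesssim\ \Risk(M,B)\ \lesssim\
\frac1M\min\Bigl\{M,\frac{p^2\ell}{B}\Bigr\}^{1-h}.
\]
Algorithm~1 attains the upper bound with $q\asymp B/(p\ell)$ and
$r=r(\min\{M,p/q\})$.
\end{theorem}

\begin{corollary}[The pooled rate needs nearly quadratic messages]\label{cor}
Let $n,M\to\infty$ with $\log M=o(p^{1/3})$. If $\Risk(M,B)=O(1/M)$, then
$B=\Omega(p^2/\ell)$.
\end{corollary}

For fixed $\gamma<1$, averaging least squares reaches the pooled rate with
$O(p\ell)$ bits. The one-round cost thus jumps from nearly linear to nearly
quadratic at the local interpolation threshold.

\subsection{From spectral filters to arbitrary messages}\label{sec:prior}

Fix $r=r(N)$ and take $m_j,c_j,\epsilon_j$ from Proposition~\ref{prop:rat}. For
a small constant $\delta=\delta(\gamma,\kappa)\in(0,1/2]$, define
$\theta,a\in\R^r$ by
\begin{equation}\label{eq:weights}
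\theta_j=\delta\sqrt{\epsilon_j/r},
\qquad
a_j\theta_j\sqrt{m_j}=\delta c_j .
\end{equation}
Then $\|\theta\|_2\le\delta$ and $\|a\|_2\asymp1$. For
$U=(u_1,\dots,u_r)\in\R^{p\times r}$, let $V$ have columns
$v_j=u_j/\sqrt{nm_j}$, and set
\[
\beta_U=V\theta,
\qquad
\Sigma_U^{-1}=I+V(I-\theta\theta^\top)V^\top,
\qquad
\pi(U)\propto(\det\Sigma_U)^{n/2}e^{-\|U\|_F^2/2}.
\]
Since $\Sigma_U\preceq I$, the prior $\pi$ is proper and has Gaussian tails. As
a function of $U$, the likelihood of one data set $D$ is proportional to
\[
(\det\Sigma_U)^{-n/2}\exp\bigl(-\tfrac12\|XV\|_F^2+y^\top XV\theta\bigr).
\]
The determinants cancel. Given $D$, the columns of $U$ are therefore
independent, with
\begin{equation}\label{eq:post}
u_j\mid D\sim N(z_j,C_j),
\qquad
C_j=m_j(\hS+m_j)^{-1},
\qquad
z_j=\theta_j\sqrt{m_j}\,(\hS+m_j)^{-1}\frac{X^\top y}{\sqrt n}.
\end{equation}

Let $\E_0$ denote expectation for a standard Gaussian design. Put
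$g_j=\E_0\tr C_j/p$ and $\Gamma=\diag(g_j)$. For a function $f$ of $U$, write
$\partial f=(\nabla_Uf)\Gamma a\in\R^p$.

\begin{proposition}[Information in a short message]\label{prop:info}
Let $n\ge n_0$ and $U\sim\pi$. For every $B$-bit function $\Pi$ of $D$, there is
a finite-valued function $W$ of $D$ that determines $\Pi$ and satisfies
\[
\E\|\partial\log\PP(W\mid U)\|_2^2
\lesssim p\,e^{-2rL}+\frac{rB}{p}+r^2\log p .
\]
\end{proposition}

The first term comes from the posterior mean $Z=(z_1,\dots,z_r)$. By
\eqref{eq:weights},
\begin{equation}\label{eq:Za}
Za=\delta\,Q(\hS)X^\top y/\sqrt n,
\end{equation}
which involves $Q$ only on the nonzero sample spectrum, where it is small. The
other terms come from the posterior covariance. The sensitivity of $\beta_U$ in
the same direction is proportional to $\E_0\tr Q(\hS)$. This trace includes the
$p-n$ zero eigenvalues, where $Q$ is much larger. The lower bounds follow from
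this contrast.

\section{Discussion}\label{sec:discussion}

We have determined the one-round communication--risk tradeoff for
well-conditioned Gaussian regression with underdetermined local problems. Three
limitations remain.

\medskip\noindent\textbf{Logarithms and the critical window.}
The bounds in Theorem~\ref{thm:two} differ by at most a factor of order
$\ell^{2(1-h)}$. Also, $h\to1$ as $\gamma\downarrow1$, but our constants are not
uniform in this limit, so $p=(1+o(1))n$ is not covered.

\medskip\noindent\textbf{Other designs.}
The lower bounds hold for every model that contains the Gaussian one. The upper
bounds use Gaussian moments and knowledge of the interval $[1/\kappa,1]$.

\medskip\noindent\textbf{A few rounds.}
Proposition~\ref{prop:info} uses that an encoder sees only its own data. A
broadcast changes the local posterior, and we do not determine the tradeoff for
two or more rounds.

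\appendix

\section{Proofs of the local filter facts}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
The operator $\mathcal S$ sends a monomial of degree $j$ to a nonnegative
combination of monomials whose coefficients sum to $2j$. Hence
$1+\mathcal S/n$ is invertible in degree $j<n/2$.

Let $S=X^\top X=\sum_tx_tx_t^\top$, and let $F$ be a monomial evaluated at $S$.
Gaussian integration by parts gives $\E[SF]=\Sigma\,\E[nF+F']$, where row $i$ of
$F'$ is $\sum_tx_t^\top(\partial F/\partial x_{t,i})$. We have
$\partial S/\partial x_{t,i}=e_ix_t^\top+x_te_i^\top$. Differentiating the
factor $S^k$ therefore replaces it by $kS^k+\sum_{l=1}^k\tr(S^l)S^{k-l}$.
Differentiating a factor $\tr S^l$ replaces it by $2lS^l$. Thus
$F'=\mathcal SF$, and homogeneity gives
\[
\E[\hS F(\hS)]=\Sigma\,\E[(F+\mathcal SF/n)(\hS)].
\]
It follows that $\E[\hS F_{j+1}(\hS)]=\Sigma\,\E[\hS F_j(\hS)]$, so
$\E[\hS F_j(\hS)]=\Sigma^{j+1}$. Finally, $\E[X^\top y/n\mid X]=\hS\beta$.
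\end{proof}

We write $f[t_0,\dots,t_k]$ for divided differences, with repeated nodes
allowed.

\begin{lemma}[Telescoping inequality]\label{lem:hardy}
Let $\Phi(\lambda)=\lambda\psi(\lambda)$. For all $t_0,t_1,\ldots\in[0,1]$,
\[
\sum_{k\ge1}\gamma^{k-1}(t_1\cdots t_k)^2\,\Phi[t_0,\dots,t_k]^2
\le4\|\psi\|_\gamma^2 .
\]
\end{lemma}

\begin{proof}
For a real polynomial $f$ and $t\in[0,1]$, put
$g(\lambda)=f(t)+(\lambda-1)f[t,\lambda]$. The two terms are orthogonal on the
circle, so $\|g\|_\gamma^2=f(t)^2+\gamma\|f[t,\cdot]\|_\gamma^2$. Also
$f=g+(1-t)f[t,\cdot]$ and $\|f[t,\cdot]\|_\gamma\le\|g\|_\gamma$. Hence
$\|f\|_\gamma\ge t\|g\|_\gamma$, that is,
\begin{equation}\label{eq:hardy}
t^2f(t)^2+\gamma t^2\|f[t,\cdot]\|_\gamma^2\le\|f\|_\gamma^2 .
\end{equation}
Start from $f=\Phi[t_0,\cdot]$ and apply \eqref{eq:hardy} at $t_1,t_2,\dots$ in
turn. This bounds the sum by $\|\Phi[t_0,\cdot]\|_\gamma^2$. Since
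$\Phi[t_0,\cdot]=\psi+t_0\psi[t_0,\cdot]$, one more use of \eqref{eq:hardy}
gives $\|\Phi[t_0,\cdot]\|_\gamma\le2\|\psi\|_\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
\emph{Reduction to a U-statistic.} Let $H$ be the sum over $j$ of $\psi_j$
times the average, over ordered tuples of distinct sample indices, of
\[
x_{i_1}x_{i_1}^\top\cdots x_{i_j}x_{i_j}^\top\,x_{i_{j+1}}y_{i_{j+1}} .
\]
Both $H$ and $\widehat\beta_\psi$ are unbiased for $\Sigma\psi(\Sigma)\beta$ in
the model of all nondegenerate centered Gaussian laws of $(x,y)$. This is an
exponential family with an open parameter set, so
$(X^\top X,X^\top y,\|y\|_2^2)$ is complete and sufficient. Hence
$\widehat\beta_\psi$ is the conditional expectation of $H$ given this
statistic, and it suffices to bound the variance of $H$.

\emph{Orthogonal decomposition.} Diagonalize $\Sigma$ and add a coordinate $0$
for the noise. Then $x=\Lambda^{1/2}\xi$ and $y=v^\top\xi$, where
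$\xi\sim N(0,I_{p+1})$, $\Lambda=\diag(\lambda_0,\dots,\lambda_p)$,
$\lambda_0=0$, and $\|v\|_2^2\le2$. With $\Delta^{(i)}=\xi_i\xi_i^\top-I$, the
product above equals
\[
\Lambda^{1/2}(I+\Delta^{(i_1)})\Lambda\cdots\Lambda(I+\Delta^{(i_{j+1})})v .
\]
Expand it and collect the terms with $k$ factors $\Delta$. The sum over their
positions produces the complete homogeneous polynomial of degree $j+1-k$ in
$k+1$ eigenvalues, which is the divided difference of $\lambda^{j+1}$. Thus
$H-\E H=\sum_{k=1}^JH_k$, where $J=1+\deg\psi$ and
\begin{align*}
(H_k)_{b_0}&=\frac1{(n)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\
\sum_{b_1,\dots,b_k}A_k(b)\,v_{b_k}\prod_{l=1}^k\Delta^{(i_l)}_{b_{l-1}b_l},\\
A_k(b)&=\lambda_{b_0}^{1/2}\lambda_{b_1}\cdots\lambda_{b_{k-1}}\,
\Phi[\lambda_{b_0},\dots,\lambda_{b_k}].
\end{align*}
Here $(n)_k=n(n-1)\cdots(n-k+1)$. The $H_k$ are mutually orthogonal. Since
$\lambda_{b_0}\le\kappa\lambda_{b_0}^2$,
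\begin{equation}\label{eq:Ak}
A_k(b)^2\le\kappa(\lambda_{b_0}\cdots\lambda_{b_{k-1}})^2
\Phi[\lambda_{b_k},\lambda_{b_0},\dots,\lambda_{b_{k-1}}]^2
\le4\kappa\gamma^{1-k}\|\psi\|_\gamma^2 .
\end{equation}

\emph{Pairings.} We have
$\E\Delta_{ab}\Delta_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Hence
$(n)_k\E\|H_k\|_2^2$ is a sum over the $2^kk!$ ways $\sigma$ of pairing the
factors $\Delta$ in two copies of $H_k$, with an orientation for each pair.

Give the $l$th factor the slots $2l-1,2l$. Add a slot $0$ for the output index
and a slot $2k+1$ for $v$. Then $\sigma$ is a permutation of the slots that
fixes $0$ and $2k+1$ and permutes the pairs $\{2l-1,2l\}$. The first copy forces
equal indices along the matching
$\mathfrak m=\{\{0,1\},\{2,3\},\dots,\{2k,2k+1\}\}$, and the second along
$\sigma\mathfrak m$. So there is one free index for each cycle of
$\mathfrak m\cup\sigma\mathfrak m$. The cycle through $2k+1$ has total weight
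$\|v\|_2^2$. Every other cycle has at most $p$ contributing indices, because
$\lambda_0=0$. The term of $\sigma$ is therefore at most
$\|v\|_2^2\,p^{\#\mathrm{cycles}-1}\max_bA_k(b)^2$.

The map $\sigma\mapsto\sigma\mathfrak m$ is injective, since
$\sigma\mathfrak m$ determines $\sigma(1),\sigma(2),\dots$ in turn. By Wick's
formula, the sum of $p^{\#\mathrm{cycles}}$ over all perfect matchings of the
slots is $\E(\chi_p^2)^{k+1}=p(p+2)\cdots(p+2k)$. The identity contributes
$p^{k+1}$ to this sum. The terms with $\sigma\ne\mathrm{id}$ thus total at most
$Ck^2p^{k-1}\max_bA_k(b)^2$. Because $p^k/(n)_k\le C\gamma^k$ for $k\le J$,
\eqref{eq:Ak} bounds their contribution to $\sum_k\E\|H_k\|_2^2$ by
$C\|\psi\|_\gamma^2J^3/p\lesssim\|\psi\|_\gamma^2$.

Let $t_1,t_2,\dots$ be independent uniform draws from
$\lambda_1,\dots,\lambda_p$. By \eqref{eq:Ak} and Lemma~\ref{lem:hardy}, the
identity terms contribute
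\[
\sum_{k}\frac1{(n)_k}\sum_bA_k(b)^2v_{b_k}^2
\lesssim\sum_{s=0}^pv_s^2\,\E\sum_k\gamma^k(t_1\cdots t_k)^2
\Phi[\lambda_s,t_1,\dots,t_k]^2
\lesssim\|\psi\|_\gamma^2 .\qedhere
\]
\end{proof}

\section{Proofs of the slit-disc facts}

On the upper half-plane define
\[
u(w)=A\int_\rho^w\frac{dt}{\sqrt{t(t-\rho)(1-\rho t)}},
\qquad
A=\frac{\pi}{\int_0^\rho\omega(t)\,dt},
\]
with the root positive on $(\rho,1/\rho)$. By the Schwarz--Christoffel formula,
$u$ maps the half-plane conformally onto a rectangle, with corners at the images
of $\rho,1/\rho,\infty,0$. The inversion $w\mapsto1/\bar w$ exchanges $\rho$
with $1/\rho$ and $0$ with $\infty$, so it corresponds to reflection in the
vertical midline. Consequently the corners are $0,2L,2L+i\pi,i\pi$. Moreover
$\operatorname{Re}u=L$ on the unit circle, $\operatorname{Re}u>L$ outside it,
and $u(w_0)=hL$.

The function $T(w)=\cosh(ru(w))$ is real on $(-\infty,1/\rho)$. By Schwarz
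reflection it is analytic on $\mathbb C\setminus[1/\rho,\infty)$. Extending
$\operatorname{Re}u$ to the lower half-plane by symmetry, we have
\begin{equation}\label{eq:T}
\sinh(r\operatorname{Re}u)\le|T|\le\cosh(r\operatorname{Re}u).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
On $|w|<1/\rho$ we have $|T|\le e^{2rL}$. By Cauchy's estimates, a Taylor
polynomial $P$ of degree at most $Cr$ satisfies $|T-P|\le1/2$ on $|w|\le1$. Then
$|P|\le3/2$ on $[0,\rho]$ and $|P|\le2e^{rL}$ on $|w|=1$. Also
$P(w_0)\ge T(w_0)/2\ge e^{hrL}/4$. Take
$\varphi(\lambda)=P((1-\lambda)/\sqrt\gamma)/P(w_0)$. The bound for $\psi$
follows because $|\lambda|\ge\sqrt\gamma-1$ on the circle.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rat}]
The zeros of $T$ are the points $w_1,\dots,w_r\in(0,\rho)$ with
$u(w_j)=i\pi(j-\frac12)/r$. They are simple, with $|T'(w_j)|=rA\,\omega(w_j)$.
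Since $|u(w)|\lesssim\sqrt{\rho-w}$ on $[0,\rho]$, we have
$\rho-w_j\gtrsim r^{-2}$.

Let $\mu(w)=1+\gamma-\sqrt\gamma(w+1/w)$. This maps the unit circle onto
$[\mu_-,\mu_+]$, and $\mu(w_0)=0$, $\mu(\rho)=-m_0$. Define
\[
m_j=-\mu(w_j),
\qquad
c_j=\frac{\sqrt\gamma\,(1-w_j^2)}{w_jT'(w_j)} .
\]
Then $m_j\epsilon_j=m_j-m_0\asymp(\rho-w_j)/w_j$, which gives the claims about
$\epsilon_j$ and $c_j$.

Let $G(w)=\sum_jw_j/\{T'(w_j)(w-w_j)\}$ be the sum of the principal parts of
$w/T(w)$. The identity
\[
\frac1{w-w_j}+\frac1{1/w-w_j}+\frac1{w_j}
=\frac{\sqrt\gamma\,(1-w_j^2)}{w_j^2\,\{\mu(w)+m_j\}}
\]
shows that $Q(\mu(w))=G(w)+G(1/w)-G(0)$.

Integrate $s/\{T(s)(s-w)\}$ over the circle $|s|=\gamma^{1/4}$, whose radius
lies strictly between $1$ and $1/w_0<1/\rho$. On this circle
$|T|\gtrsim e^{rL}$ by \eqref{eq:T}. The residue theorem gives
\[
G(w)=\frac{w}{T(w)}\,\mathbf 1\{|w|<\gamma^{1/4}\}+O(e^{-rL}),
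\]
uniformly for $w$ bounded away from the circle. Hence
$Q(0)=w_0/\cosh(hrL)+O(e^{-rL})$. Since $h<1$, this is $\gtrsim e^{-hrL}$ for
large $r$.

Every point of $I_r$ equals $\mu(w)$ for some $w$ with
$\bigl||w|-1\bigr|\le C/r$. There $\operatorname{Re}u(w^{\pm1})\ge L-C/r$, and
\eqref{eq:T} gives $|Q(\mu(w))|\lesssim e^{-rL}$.
\end{proof}

\section{Proofs for the conjugate prior and the message bound}

Throughout, $r\lesssim\log p$ and $n$ is large. We write $X^0$ for a standard
Gaussian $n\times p$ matrix and $\mathsf N$ for a standard Gaussian law. We use
Gaussian concentration for Lipschitz functions and the Hanson--Wright inequality
\citep{Ver18}, together with three further standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The singular values of a standard Gaussian $n\times k$ matrix, $k\ge n$,
lie within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$
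\citep{DSz01}.
\item In every dimension, $W_2^2(\nu,\mathsf N)\le2\KL(\nu\|\mathsf N)$, where
$W_2$ is the quadratic Wasserstein distance \citep{Tal96}.
\item If $f$ is $K$-Lipschitz on $[0,\infty)$, then $X\mapsto f(\hS^{1/2})$ is
$K\sqrt{2/n}$-Lipschitz in Frobenius norm. This is the inequality
$\|f(A)-f(A')\|_F\le K\|A-A'\|_F$ for symmetric matrices, applied to the even
extension of $f$ and the symmetric dilation of $X/\sqrt n$.
\end{enumerate}

Define the event
\[
\mathcal E=\{\operatorname{spec}(XX^\top/n)\subset I_r,\ \|y\|_2^2\le4n\}.
\]
For every $U$, we have $\Sigma_U^{-1}\succeq I+(1-\delta^2)VV^\top$. Hence
$\beta_U^\top\Sigma_U\beta_U\le\delta^2/(1-\delta^2)$, and each response has
variance at most $2$. Also $P\preceq\Sigma_U\preceq I$, where $P$ projects onto
the orthogonal complement of the range of $V$. Write $X=X^0\Sigma_U^{1/2}$ and
apply (F1) to $X^0P$ and $X^0$. Together with a chi-square tail bound, this
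gives
\begin{equation}\label{eq:good}
\PP(\mathcal E^c\mid U)\le Ce^{-cn/r^4}\le e^{-\sqrt n}
\qquad\text{for every }U,\text{ including }U=0 .
\end{equation}
Since $\sqrt{m\mu}/(\mu+m)\le1/2$, \eqref{eq:post} gives
\begin{equation}\label{eq:moments}
\|z_j\|_2\le\theta_j\|y\|_2/2,
\qquad
\E\|U\|_F^4\lesssim(pr)^2 .
\end{equation}

\begin{lemma}[Properties of the prior]\label{lem:prior}
If $\delta$ is small and $r_0$ is large, both depending only on
$(\gamma,\kappa)$, then
\begin{enumerate}[label=(\roman*)]
\item $\pi\{(\Sigma_U,\beta_U)\notin\Theta\}\le2e^{-\sqrt n}$;
\item $s_\star:=\sum_jg_ja_j\theta_j/\sqrt{m_j}\gtrsim e^{-hrL}$;
\item $\E\|\partial\log\pi(U)\|_2^2\lesssim p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $G_j=(\hS+m_j)^{-1}$ and $t_j=\E_0\tr G_j/n$. Gaussian integration by
parts gives
\[
\E_0\tr(\hS G_j)
=\E_0\bigl[\tr G_j-n^{-1}\tr G_j\,\tr(\hS G_j)-n^{-1}\tr(\hS G_j^2)\bigr].
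\]
Use $\tr(\hS G_j)=p-m_j\tr G_j$, the bound $\tr(\hS G_j^2)\le\tr G_j$, and
Jensen's inequality. They give
$\gamma-m_jt_j\ge(1-\gamma)t_j+m_jt_j^2-t_j/n$, and hence
\[
m_j\le\frac\gamma{t_j}-\frac1{1+t_j}+\frac1n .
\]
The function $\gamma/t-1/(1+t)$ is smooth and decreasing, and equals $m_0$ at
$t=\kappa-1$. Since $m_j-m_0\ge m_0\epsilon_j\gg1/n$, it follows that
$t_j\le\kappa-1-c\epsilon_j$.

Let $\bar V=\E[V\mid D]$ and $\eta=c'r^{-3}$, with $c'$ small. The matrix
$X-X^0$ has rank at most $r$, so replacing $X$ by $X^0$ changes $\tr G_j$ by
$O(r)$. By (F3), the trace is an $O(1)$-Lipschitz function of $X^0$. Thus
$|\tr G_j/n-t_j|\le\eta$ outside probability $2e^{-cn^2\eta^2}$.

Given $D\in\mathcal E$, the $v_j$ are independent $N(\bar v_j,G_j/n)$, and
$\|\bar v_j\|_2\lesssim\theta_j$ by \eqref{eq:moments}. By Hanson--Wright and
Gaussian tails, every entry of $V^\top V-\bar V^\top\bar V-\diag(t_j)$ is then
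at most $2\eta$ in absolute value. The total failure probability is at most
$e^{-\sqrt n}+Cr^2e^{-cn\eta^2}\le2e^{-\sqrt n}$. By Cauchy--Schwarz,
\[
\bar V^\top\bar V
\preceq\Bigl(\sum_j\|\bar v_j\|_2^2/\epsilon_j\Bigr)\diag(\epsilon_j)
\preceq C\delta^2\diag(\epsilon_j).
\]
Since $\epsilon_j\gtrsim r^{-2}$, small $\delta$ and $c'$ give
\[
V^\top V\preceq\diag(\kappa-1-c\epsilon_j+C\delta^2\epsilon_j+2c'r^{-2})
\preceq(\kappa-1)I .
\]
Then $\Sigma_U\succeq\kappa^{-1}I$ and $\|\beta_U\|_2\le\delta\sqrt{\kappa-1}\le1$.

(ii) By \eqref{eq:weights},
$s_\star=\delta\sum_jc_jg_j/m_j=\delta\,\E_0\tr Q(\hS)/p$. The matrix $\hS$ has
$p-n$ zero eigenvalues, and $|Q|\le\sum_j|c_j|/m_j\lesssim1$ on $[0,\infty)$.
Proposition~\ref{prop:rat} and \eqref{eq:good} give
\[
s_\star/\delta=(1-1/\gamma)Q(0)+O(e^{-rL}+e^{-\sqrt n})\gtrsim e^{-hrL}.
\]

(iii) Since $\pi(U)=\E_D\,\pi(U\mid D)$, we have
$\partial\log\pi(U)=\E[\partial\log\pi(U\mid D)\mid U]$. By Jensen's inequality
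and \eqref{eq:post}, its second moment is at most
$\sum_jg_j^2a_j^2\,\E\tr C_j^{-1}$. Finally $g_j\le1$ and
$\E\tr C_j^{-1}\le p(1+1/m_0)$.
\end{proof}

The next estimate is a standard consequence of Ornstein--Uhlenbeck smoothing
\citep{BGL14}.

\begin{lemma}[From transport to Fisher information]\label{lem:smooth}
Let $c_0\in(0,1)$. Let $Y$ be a square-integrable random vector, let
$\Xi\sim\mathsf N$ be independent of $Y$, and let $f$ be the density of
$Y'=Y+\sqrt{c_0}\,\Xi$. Then, in every dimension,
\[
\E\|\nabla\log f(Y')+Y'\|_2^2
\le C(c_0)\,W_2^2\bigl(\operatorname{law}(Y),N(0,(1-c_0)I)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\nu_s$ be the law of $e^{-s}Y/\sqrt{1-c_0}+\sqrt{1-e^{-2s}}\,\Xi$, and let
$\mathcal I(s)$ be its Fisher information relative to $\mathsf N$. The left side
is $\mathcal I(t)$, where $e^{-2t}=1-c_0$. Along this flow, $\mathcal I$ is
nonincreasing and $\frac d{ds}\KL(\nu_s\|\mathsf N)=-\mathcal I(s)$
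\citep[Chapter~5]{BGL14}. Hence
\[
\frac t2\,\mathcal I(t)\le\KL(\nu_{t/2}\|\mathsf N)
\le\frac{W_2^2(\nu_0,\mathsf N)}{2(e^t-1)} .
\]
The last step is joint convexity of relative entropy, applied to an optimal
coupling of $\nu_0$ and $\mathsf N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
\emph{Step 1: the augmented message.} On $\mathcal E$, round each entry of $Z$
to a multiple of $p^{-1/2}$ and multiply the result on the right by
$I-aa^\top/\|a\|_2^2$. Call this matrix $\widetilde Z$, and set $\widetilde Z=0$
off $\mathcal E$. Let $W=(\Pi,\mathbf 1_{\mathcal E},\widetilde Z)$. Then
$\widetilde Za=0$. By \eqref{eq:Za} and Proposition~\ref{prop:rat},
\begin{equation}\label{eq:meanerr}
\|Z-\widetilde Z\|_F^2\lesssim r+\|Za\|_2^2\lesssim r+p\,e^{-2rL}
\qquad\text{on }\mathcal E .
\end{equation}
By \eqref{eq:moments}, each rounded entry takes $O(p)$ values. The entropy of
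$W$ is thus at most $B+Cpr\log p$. Moreover,
\[
\KL(P_{X\mid U}\|\mathsf N)\le\tfrac n2\log\det\Sigma_U^{-1}
\le\tfrac n2\|V\|_F^2\lesssim\|U\|_F^2 .
\]
Convexity of relative entropy and \eqref{eq:moments} now give
\begin{equation}\label{eq:deficit}
\E\KL(P_{X\mid W}\|\mathsf N)=I(X;W)+\KL(P_X\|\mathsf N)\lesssim B+pr\log p .
\end{equation}

\emph{Step 2: a Gaussian component of the posterior.} Put
$2c_0=m_0/(m_0+\mu_++1)$. On $\mathcal E$ we have $C_j\succeq2c_0I$. Jensen's
inequality gives $2c_0\le m_j/(m_j+1)\le g_j\le1$. Define
$f_j(X)=\phi_j(\hS^{1/2})$, where
\[
\phi_j(s)=\Bigl[g_j^{-1}\max\Bigl\{\frac{m_j}{s^2+m_j},\,2c_0\Bigr\}-c_0\Bigr]^{1/2}.
\]
The $\phi_j$ are uniformly bounded, bounded away from zero, and uniformly
Lipschitz. Let $\xi_1,\dots,\xi_r\in\R^p$ and $\Xi\in\R^{p\times r}$ be
independent standard Gaussians, and put
$\Psi(X)=(f_1(X)\xi_1,\dots,f_r(X)\xi_r)$. Given $D\in\mathcal E$,
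\eqref{eq:post} shows that $\bar U=(U-\widetilde Z)\Gamma^{-1/2}$ has the law of
\[
Y+\sqrt{c_0}\,\Xi,
\qquad
Y=(Z-\widetilde Z)\Gamma^{-1/2}+\Psi(X).
\]
The same representation therefore holds given any value of $W$ with
$\mathbf 1_{\mathcal E}=1$.

\emph{Step 3: the standard design.} Let $\Psi_0=\Psi(X^0)$ and $b=p(1-c_0)$. By
the definition of $g_j$ and \eqref{eq:good}, $\E\Psi_0^\top\Psi_0$ is diagonal
with entries $b+O(1)$. Each entry of $\Psi_0^\top\Psi_0$ has variance $O(p)$.
Indeed, its conditional variance given $X^0$ is $O(p)$, and its conditional mean
is $O(1)$-Lipschitz in $X^0$ by (F3).

The law of $\Psi_0$ is invariant under left multiplication by orthogonal
matrices. Its polar factor $O$ is therefore a uniformly distributed orthonormal
$r$-frame, and
\[
\E\|\Psi_0-\sqrt b\,O\|_F^2\le b^{-1}\E\|\Psi_0^\top\Psi_0-bI\|_F^2\lesssim r^2 .
\]
The same estimate holds for a matrix with i.i.d.\ $N(0,1-c_0)$ entries. By the
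triangle inequality,
\begin{equation}\label{eq:null}
W_2^2\bigl(\operatorname{law}(\Psi_0),N(0,(1-c_0)I)\bigr)\lesssim r^2 .
\end{equation}

\emph{Step 4: transport.} Given $W$, use (F2) to couple $D$ with a standard
Gaussian $X^0$ so that
$\E[\|X-X^0\|_F^2\mid W]\le2\KL(P_{X\mid W}\|\mathsf N)$. Take the $\xi_j$
independent of this pair. By (F3),
\[
\E[\|\Psi(X)-\Psi(X^0)\|_F^2\mid W]
=\sum_j\E[\|f_j(X)-f_j(X^0)\|_F^2\mid W]
\lesssim\frac rn\KL(P_{X\mid W}\|\mathsf N).
\]
Combine this with \eqref{eq:meanerr}, \eqref{eq:deficit} and \eqref{eq:null} to
obtain
\[
\E\bigl[\mathbf 1_{\mathcal E}\,
W_2^2\bigl(\operatorname{law}(Y\mid W),N(0,(1-c_0)I)\bigr)\bigr]
\lesssim\varepsilon_\star:=p\,e^{-2rL}+\frac{rB}p+r^2\log p .
\]
Let $f(\cdot\mid W)$ be the conditional density of $\bar U$. Because
$\widetilde Za=0$,
\[
\partial\log\pi(U\mid W)+Ua=\{\nabla\log f(\bar U\mid W)+\bar U\}\,\Gamma^{1/2}a .
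\]
Lemma~\ref{lem:smooth} therefore gives
$\E[\mathbf 1_{\mathcal E}\|\partial\log\pi(U\mid W)+Ua\|_2^2]\lesssim\varepsilon_\star$.

\emph{Step 5: the exceptional event and centering.} We have
$\partial\log\pi(U\mid W)=\E[\partial\log\pi(U\mid D)\mid U,W]$, and $W$
determines $\mathbf 1_{\mathcal E}$. By Jensen's inequality and
\eqref{eq:post}, the contribution of $\mathcal E^c$ is at most
\[
C\,\E[\mathbf 1_{\mathcal E^c}(pr+\tr\hS+\|y\|_2^2)]\le1,
\]
where the last step uses Cauchy--Schwarz and \eqref{eq:good}. Finally, Bayes'
rule gives
\[
\partial\log\pi(U\mid W)+Ua=\partial\log\PP(W\mid U)+\{\partial\log\pi(U)+Ua\}.
\]
The first term on the right has mean zero given $U$, and the second is a
function of $U$. They are orthogonal, so
$\E\|\partial\log\PP(W\mid U)\|_2^2\lesssim\varepsilon_\star$.
\end{proof}

\section{Proofs for the two budget cases}

\subsection{Upper bounds}

We first ignore rounding. Take $r=r(N)$, with $N\in[1,p]$ chosen below, and take
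$\varphi,\psi$ from Proposition~\ref{prop:poly}. Their degrees are $O(\log p)$,
so Propositions~\ref{prop:mean} and~\ref{prop:var} apply. They give
\[
\E\bar\beta_\psi=\beta-\varphi(\Sigma)\beta,
\qquad
\E\bar\beta_\varphi=\Sigma\varphi(\Sigma)\beta,
\qquad
\|\varphi(\Sigma)\beta\|_2^2\lesssim N^{-h},
\]
and both averages have total variance $O(N^{1-h}/M)$.

In Theorem~\ref{thm:one} we have $M\le p$. Taking $N=M$ and $q=0$ gives risk
$O(M^{-h})$.

In Theorem~\ref{thm:two}, take $q=\lfloor B/(C_1p\ell)\rfloor-2$, where
$C_1\ell$ bounds the number of bits per transmitted number. By
Assumption~\ref{ass}, $1\le q\le n$ and $q\asymp B/(p\ell)$. Put
$N=\min\{M,p/q\}$. The second-moment matrix of $k\ge p$ rows has mean squared
operator-norm error $O(p/k)$, by (F1). Clipping at most doubles the error, by
Weyl's inequality, and makes it at most one. Hence
\[
\E\|\widetilde\Sigma-\Sigma\|_{\rm op}^2\lesssim\min\{1,p/(Mq)\}=N/M .
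\]
Now
\[
\widetilde\beta-\beta
=(\bar\beta_\psi-\E\bar\beta_\psi)
+\widetilde\Sigma^{-1}(\bar\beta_\varphi-\E\bar\beta_\varphi)
+\widetilde\Sigma^{-1}(\Sigma-\widetilde\Sigma)\varphi(\Sigma)\beta .
\]
Since $\|\widetilde\Sigma^{-1}\|_{\rm op}\le\kappa$, each term has second moment
$O(N^{1-h}/M)$. Projection onto the unit ball does not increase the error.

It remains to round. Every transmitted number has second moment $O(p)$. By
Markov's inequality, for a large constant $K$, all of them lie in
$[-(pM)^K,(pM)^K]$ outside an event of probability $1/M$. On that exceptional
event the loss is at most $4$. On this range the output is a Lipschitz function
of the transmitted numbers, with a constant polynomial in $pM$. Rounding to a
mesh $(pM)^{-K'}$ with $K'$ large therefore adds $O(1/M)$ to the risk, and uses
$O(\ell)$ bits per number. \qed

\subsection{Lower bounds}

Put $N=\min\{M,p^2/(B\ell)\}\in[1,p]$ and $r=r(N)$, and draw $U$ from the prior
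of Section~\ref{sec:prior}. We may assume $\|\widehat\beta\|_2\le1$. To bound the
Bayes risk we may also fix the shared seed. Let $W_1,\dots,W_M$ be the augmented
messages of Proposition~\ref{prop:info}. They determine $\widehat\beta$ and are
independent given $U$. The joint score
\[
S=\partial\log\pi(U)+\sum_{i=1}^M\partial\log\PP(W_i\mid U)
\]
is thus a sum of orthogonal terms. Lemma~\ref{lem:prior}(iii) and
Proposition~\ref{prop:info} give
\[
\E\|S\|_2^2
\lesssim p\Bigl\{1+M\Bigl(e^{-2rL}+\frac{rB}{p^2}+\frac{r^2\log p}{p}\Bigr)\Bigr\}
\lesssim\frac{pM}N .
\]
The last step uses $r\lesssim\ell$, $B\ge p\ell^2$ and $N\le M$.

We now apply the van Trees argument \citep{GL95}. For each value of
$(W_1,\dots,W_M)$, the joint density is smooth in $U$ and bounded by $\pi(U)$,
which has Gaussian tails. For each $k\le p$, the $k$th coordinate of
$\partial(\beta_U)_k$ equals $s_\star/\sqrt n$. Integration by parts gives
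$\E\langle\widehat\beta-\beta_U,S\rangle=p\,s_\star/\sqrt n$. By Cauchy--Schwarz
and Lemma~\ref{lem:prior}(ii),
\[
\E\|\widehat\beta-\beta_U\|_2^2
\ge\frac{p^2s_\star^2}{n\,\E\|S\|_2^2}
\gtrsim\frac{N^{1-h}}M .
\]
By Lemma~\ref{lem:prior}(i) and \eqref{eq:moments}, parameters outside $\Theta$
contribute at most $Cr\,e^{-\sqrt n/2}$ to this Bayes risk.
Assumption~\ref{ass} implies $\log M\le\ell\le p^{1/3}$, so this contribution is
$o(1/M)$. Hence $\Risk(M,B)\gtrsim N^{1-h}/M$, which is the lower bound of
Theorem~\ref{thm:two}. If $MB\le p^2/\ell$, then $N=M$, and
Theorem~\ref{thm:one} follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $B=o(p^2/\ell)$ along a subsequence. Since $\ell^3=o(p)$, the budget
$B'=\max\{B,\lceil p\ell^2\rceil\}$ is also $o(p^2/\ell)$ and eventually
satisfies Assumption~\ref{ass}. Theorem~\ref{thm:two} gives
$M\Risk(M,B)\ge M\Risk(M,B')\to\infty$, a contradiction.
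\end{proof}

\end{document}
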